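# HOBRE: a HOld-Back and REdistribution framework with order-optimal information loss for *t*-closeness on random streams with one quasi-identifier

Claude

*Autonomous unpublished manuscript*

**Abstract** A stream of microdata must be anonymized under a deadline: every tuple is published before it leaves a sliding window, in a class whose sensitive values are distributed almost like those of a window. We determine how much information this costs on random streams. The tuples are independent. Each has one uniform numerical quasi-identifier and an independent sensitive attribute, whose fixed, known distribution has rational probabilities on at least two values. Let the window hold $\omega$ tuples and advance in steps that divide $\omega/3$, and let $\omega^{-1/9}\le t\le t_0$ for a small constant $t_0$. Then the optimal average information loss is $\Theta(\log(1/t)/\omega)$. Our online scheme, HOBRE, attains this order, and knowing the whole stream in advance does not improve it. Anonymizing disjoint windows separately loses $\Omega(1/(t\omega))$. We also show that the loss attainable for all but a fraction $t$ of the tuples is $\log^{3/2}(1/t)/\omega$, up to a factor $O(\sqrt{\log\log(1/t)})$. The proofs rest on online analogues of the planar matching theorems of Shor and of Leighton and Shor. The first also gives cost $O(\log k/k)$ for fully dynamic matching of uniform points on a line with $k$ supply units.

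**Keywords** $t$-closeness · Data streams · Random matching · Online algorithms

## 1 Introduction

Hospitals, networks and payment systems produce personal records continuously, and these records lose value as they age. A publisher groups them into *equivalence classes* (ECs) and replaces their *quasi-identifier* (QI) values by ranges. Under $t$-closeness [12], the distribution of the *sensitive attribute* (SA) in each EC must be within $t$ of the overall distribution.

Cao, Karras, Kalnis and Tan [5] designed the SABRE framework for this model. It divides tuples into buckets by SA value and builds each EC from proportional shares of the buckets. They also defined $(\omega,t)$-closeness for streams and gave a scheme that enforces it. The information quality of that scheme was assessed by experiment. This leaves three questions. How much information must a stream lose for a given privacy level and deadline? How much is gained by letting the window slide? How much is lost by not knowing the future?

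We answer these questions, up to constant factors in the average loss, for random streams with one uniform QI and an independent SA. Section 3 gives the exact assumptions. The optimal loss is of order $\log(1/t)/\omega$. Without sliding it is at least of order $1/(t\omega)$, so sliding improves the dependence on privacy exponentially. Ignorance of the future costs only a constant factor.

The deadline makes time a second dimension, so forming ECs resembles matching random points in the plane with a hard limit on one coordinate. The classical theorems for that problem use the entire point set. Our main technical contribution is to reach their rates online, with an extra $\sqrt{\log\log}$ factor in the loss when both coordinates have hard limits.

Section 2 reviews earlier work, and Sect. 3 states the model and results. Section 4 develops the framework, which Sect. 5 applies to streams. Section 6 proves the lower bounds. Section 7 discusses consequences and limitations, and Sect. 8 concludes.

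## 2 Related work

Li et al. [12] introduced $t$-closeness. Liang and Yuan [13] proved that optimal $t$-closeness by suppression is NP-hard. CASTLE [4] anonymizes streams under a delay constraint, and SABRE [5] brings $t$-closeness to that setting. We take two ideas from [5]: proportional redistribution, and a fallback to ECs certified in an earlier window. We know of no previous bound on the optimal loss under $(\omega,t)$-closeness.

For two samples of $N$ uniform points in a square of area $N$, Ajtai, Komlós and Tusnády [1] showed that the optimal average matching distance is $\Theta(\sqrt{\log N})$. Leighton and Shor [11] showed that the optimal maximum distance is $\Theta(\log^{3/4}N)$; the lower bound goes back to Shor [14]. Shor [15] proved that $O(\sqrt{\log N})$ is attainable for the maximum in one coordinate together with the average in the other. Our first policy follows his theme of protecting one coordinate at the expense of the other. Talagrand [16] gives a systematic account, and recent refinements include [2, 6]. These matching theorems are offline. We use the lower bounds of [1, 14], but none of the upper bounds.

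Online balancing is commonly organized over a fixed hierarchy. Dwivedi et al. [8] use Haar functions to reduce discrepancy. Bansal and Feldheim [3] obtain polylogarithmic load gaps for two-choice allocation on graphs such as the cycle. Kanoria [10] studies matching with a replenished pool of $k$ supply units. On the line, his policy costs $O(\log^2k/k)$ per match, against a lower bound of $\Omega(\log k/k)$. Section 7 closes this gap.

## 3 Background

### 3.1 Closeness in a stream

Each tuple has a QI value in $[0,1]$ and an SA value in a finite metric space of diameter at most 1. SA distributions are compared by the Earth Mover's Distance (EMD), which is then at most their total variation distance. A *window* consists of $\omega$ consecutive tuples, and it advances by $\mathcal I$ tuples at a time.

**Definition 1** (*admissible partition*, after [5]) A partition of the stream into ECs is *admissible* if each EC lies in some window whose SA distribution is within EMD $t$ of its own. A scheme is *online* if it uses only tuples that have arrived and publishes every tuple before it leaves the current window.

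**Definition 2** (*random stream*) Fix a distribution $\mathcal P$ with full support on at least two SA values, all of whose probabilities are multiples of $1/m$. In the *random stream*, the QI values are uniform on $[0,1]$, the SA values have law $\mathcal P$, and all of them are independent. The publisher knows $\mathcal P$.

### 3.2 Information loss metrics and results

As in [5], the loss $IL(G)$ of an EC $G$ is the length of its QI range. Let $G_i$ be the EC of the $i$th tuple of the random stream. The *average* and *tail* information losses are

$$AIL=\limsup_{N\to\infty}\frac1N\sum_{i\le N}\mathbb E\,IL(G_i),$$

$$TIL=\inf\Big\{\gamma:\ \limsup_{N\to\infty}\frac1N\sum_{i\le N}\Pr[IL(G_i)>\gamma]\le t\Big\}.$$

In both theorems below, $\omega$ is a multiple of 3 and $\omega^{-1/9}\le t\le t_0$. The positive constants $t_0,c,C$ depend only on $\mathcal P$ and the SA metric.

**Theorem 1** (Average loss)

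1. *If $\mathcal I$ divides $\omega/3$, there is an online scheme that is admissible on every stream and has $AIL\le C\ln(1/t)/\omega$ on the random stream.*
2. *For every $\mathcal I$, every admissible scheme, online or not, has $AIL\ge c\ln(1/t)/\omega$.*
3. *If $\mathcal I=\omega$, every admissible scheme has $AIL\ge c/(t\omega)$.*

**Theorem 2** (Tail loss)

1. *If $\mathcal I$ divides $\omega/3$, there is an online scheme that is admissible on every stream and has $TIL\le C\ln^{3/2}(1/t)\sqrt{\ln\ln(1/t)}/\omega$ on the random stream.*
2. *For every $\mathcal I$, every admissible scheme, online or not, has $TIL\ge c\ln^{3/2}(1/t)/\omega$.*

## 4 The HOBRE framework

### 4.1 Observations and challenges

*Example 1* A patient with flu has QI value 0.10, and a patient with an ulcer has QI value 0.90. Pairing them loses 0.80. Soon afterwards, an ulcer patient arrives at 0.12 and a flu patient at 0.88. Had the first two been held back, all four could have been published with loss 0.02.

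A local surplus of one SA value can thus be kept for later or sent elsewhere. The deadline limits how much can be kept, and sending costs information. The following problem isolates this choice.

**Definition 3** (*balancing problem*) There are *sites* $[M]=\{1,\dots,M\}$. In each round $s\ge1$, a vector $\xi_s\in\mathbb R^M$ arrives, with

$$\mathbb E\big[e^{\langle\theta,\xi_s\rangle}\mid\xi_1,\dots,\xi_{s-1}\big]\le e^{|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^M.\tag{1}$$

A *policy* chooses a *backlog* $h_s\in\mathbb R^M$ as a function of $\xi_1,\dots,\xi_s$, with $h_0=0$. The resulting *flux* is

$$v_s(i)=\sum_{y\le i}\big(\xi_s(y)+h_{s-1}(y)-h_s(y)\big).$$

A policy is *odd* if negating all its inputs negates its backlog.

In this section $M$ is sufficiently large, $n=\lceil\ln M\rceil$, and all constants are absolute.

**Theorem 3** (Average flux) *There is an odd policy such that, in every round $s$, $\mathbb E|v_s(i)|\le C\sqrt n$ for all $i$, and with probability at least $1-M^{-100}$,*

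$$\|h_s\|_\infty\le C\sqrt n\quad\text{and}\quad\|v_s\|_\infty\le n^2.$$

**Theorem 4** (Maximum flux) *There is an odd policy such that, in every round $s$, with probability at least $1-M^{-100}$,*

$$\max(\|h_s\|_\infty,\|v_s\|_\infty)\le Cn^{3/4}(\ln n)^{1/4}.$$

Both policies spread each arrival over a growing interval. At a fixed speed $b\ge 1$, this gives backlog variance about $n/b$ and flux variance about $nb$. A maximum over sites costs another factor $\sqrt n$ in magnitude, which is too much for either theorem. The spreading must therefore react to what has already been scheduled.

We use two standard consequences of (1). If each $\theta_r$ is determined before round $r$, call $\sum_r|\theta_r|^2$ the *proxy* of the martingale $\sum_r\langle\theta_r,\xi_r\rangle$. Its second moment is at most its expected proxy. If the proxy is always at most $\sigma^2$, then

$$\Pr[\text{some partial sum has absolute value}\ge u]\le2e^{-u^2/(2\sigma^2)}.\tag{2}$$

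### 4.2 Spreading an arrival

Fix a smooth nondecreasing function $\Gamma$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. A *source* $q=(y,r)$ has mass $\xi_q=\xi_r(y)$. Before seeing round $r$, we assign it an interval $[e_a,e_a+w_a]$ for every *age* $a\ge0$, with $e_0=y-1$ and $w_0=1$. Put

$$G_q(x,a)=\Gamma\big((x-e_a)/w_a\big),\qquad G_q(x,-1)=G_q(x,0).$$

At a point $p=(x,r+a)$ with $x\in\{0,\dots,M\}$, define the vector $K_q(p)$ by

$$K_q^1(p)=G_q(x,a)-G_q(x-1,a),\qquad K_q^2(p)=G_q(x,a-1)-G_q(x,a).$$

Summing over the sources of rounds $r\le s$, set

$$\big(h_s(x),f_s(x)\big)=\sum_q\xi_qK_q(x,s).$$

For integer $x$ we have $G_q(x,0)=\mathbf 1\{x\ge y\}$. Telescoping for each source gives

$$v_s(i)=f_s(i)-f_s(0).\tag{3}$$

### 4.3 HOBRE's cone policy

Here $e_a=y-1$ and $w_a=1+b_qa$, for an integer *speed* $b_q\ge1$. Thus $f_s(0)=0$, and $K_q(x,r+a)$ vanishes unless $0\le x-y\le b_qa$.

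For $p=(x,s)$ and $r\le s$, the *forecast* $F_r(p)$ is the sum of $\xi_qK_q^1(p)$ over the sources of rounds at most $r$. It is a martingale in $r$. It is 0 for $r\le0$ and ends at $F_s(p)=h_s(x)$.

**Lemma 1** *The following hold for every choice of speeds made before the respective rounds.*

1. *If all sources of age $a$ with $K_q^1(p)\ne0$ have speed at least $\beta$, then the sum of $K_q^1(p)^2$ over them is at most $C\min\{1/(1+\beta a),\,M/(1+a)^2\}$.*
2. *At age $a\ge1$, $|K_q^2(p)|\le C\min\{1/a,M/a^2\}$.*
3. *If $p,p'$ both lie at least $A\ge1$ rounds after $r$, then $F_r(p)-F_r(p')$ has proxy at most $C|p-p'|^2/A^2$.*

*Proof* On its support, $|K_q^1|\le C/w_a\le C/\max(1+\beta a,x-y+1)$. Summing squares over the at most $M$ values of $y$ gives (1).

Statement (2) is trivial for $a=1$. For $a\ge2$ we have $w_{a-1}\ge w_a/2$, so $|K_q^2|\le C(x-y+1)b_q/w_a^2$. On the support, $x-y+1\le\min(w_a,M)$, which gives (2).

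At ages $a\ge1$, a unit step in space or time changes $K_q^1$ by at most $Cb_q/w_a^2$. The change vanishes unless $|x-y|\le2w_a$, so it is at most $C/(a\max(a,|x-y|))$. Its squares sum to at most $C/a^3$ over $y$, and to at most $C/A^2$ over all ages $a\ge A$. The triangle inequality along a lattice path gives (3). □

We now choose the speeds. Let $j^*=\lceil\log_{16}n\rceil$ and $H_j=(2-2^{-j})\sqrt n$. For $q=(y,r)$ define

$$\mathrm{Cone}(q,b)=\{(x,r+a):\ x\in[M],\ 0\le a\le M,\ 0\le x-y\le ba\}.$$

**Cone policy.** Set $b_q=16^j$ for the least $j\in\{0,\dots,j^*-1\}$ such that $|F_{r-1}|\le H_{j+1}$ throughout $\mathrm{Cone}(q,16^j)$. If there is no such $j$, set $b_q=16^{j^*}$.

This policy is odd, and $b_q\le16n$. The next two lemmas show that large forecasts rarely grow further, and that high speeds are therefore rare.

**Lemma 2** *For every point $p$, every $0\le j\le j^*$ and every $u\ge1$,*

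$$\Pr\big[\max_r|F_r(p)|\ge H_j+3u\big]\le C\exp(-cu^216^j/n).$$

*Proof* Suppose that $|F_{r-1}(p)|>H_j$ and that $p$ is at most $M$ rounds after $r$. A source of round $r$ with speed $16^i<16^j$ cannot contribute to $p$, because forecasts in its cone are at most $H_{i+1}\le H_j$ in absolute value.

Let $S$ be the martingale that retains only the increments of $F_r(p)$ made when $|F_{r-1}(p)|>H_j$. By Lemma 1(1), its proxy is at most

$$\sum_{0\le a\le M}\frac C{1+16^ja}+\sum_{a>M}\frac{CM}{a^2}\le\frac{C'n}{16^j}.$$

The increment of $F_r(p)$ at age $a$ has proxy at most $C/(1+a)$. By (2) and a union bound, some increment exceeds $u$ in absolute value with probability at most $Ce^{-cu^2}$.

Suppose that no increment does, and that $|S|<u$ throughout. Since the last round with $|F|\le H_j$, the forecast has changed by one increment plus a difference of two values of $S$. Hence $|F|<H_j+3u$. Applying (2) to $S$, and using $16^j\le16n$, completes the proof. □

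**Lemma 3** *For every source $q$ and every $\beta\ge1$, $\Pr[b_q\ge\beta]\le C\beta^{-2}$.*

*Proof* Let $q=(y,r)$. We compare all forecasts in $\mathrm{Cone}(q,n)$ with earlier forecasts at the single point $q$. For each power of two $A\le M+1$, consider the points $p=(x,r+a)$ of the cone with $A\le a+1<2A$. Write

$$D(p)=F_{r-1}(p)-F_{r-nA}(q)=\big[F_{r-1}(p)-F_{r-nA}(p)\big]+\big[F_{r-nA}(p)-F_{r-nA}(q)\big].$$

The first bracket involves ages in $[A,(n+2)A]$, so its proxy is at most $C\ln n$. The second has proxy at most $C$, by Lemma 1(3).

These points are covered by $O(n)$ squares of side $A$. By Lemma 1(3), the increments of $D$ are subgaussian for the metric $C|p-p'|/A$. Dudley's chaining bound [16, Ch. 2] shows that the oscillation of $D$ on one square exceeds $C+u$ with probability at most $2e^{-cu^2}$. There are $O(n^2)$ squares over all $A$. Hence $|D|\le n^{1/5}$ on the entire cone, except with probability at most $n^{-2}$.

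Let $j<j^*$, so that $16^j<n$. Put $u=2^{-j-3}\sqrt n\ge n^{1/5}$. If $b_q>16^j$, then some $p\in\mathrm{Cone}(q,n)$ has $|F_{r-1}(p)|>H_{j+1}=H_j+4u$. Outside the exceptional event, some forecast at $q$ then exceeds $H_j+3u$ in absolute value. By Lemma 2,

$$\Pr[b_q>16^j]\le n^{-2}+C\exp(-c4^j).$$

Since $b_q\le16n$, the claim follows. □

*Proof of Theorem 3* Apply Lemma 2 with $j=j^*$ and $u$ a large multiple of $\sqrt n$. A union bound over sites gives the backlog bound. By (3) and Lemmas 1(2) and 3,

$$\mathbb E\,v_s(x)^2\le\sum_{a=1}^M\frac C{a^2}\sum_{y\le x}\Pr\Big[b_{(y,s-a)}\ge\frac{x-y}a\Big]+\sum_{a>M}\frac{CM^3}{a^4}\le\sum_{a=1}^M\frac{C'}a+C'=O(n),$$

where terms with $a\ge s$ are absent. Using $b_q\le16n$ instead, the proxy of $v_s(x)$ is always $O(n^2)$. By (2), $|v_s(x)|>n^2$ has probability at most $2e^{-cn^2}$. □

### 4.4 HOBRE's drift policy

To bound backlog and flux together, we also let the intervals drift. Drift correlates the two coordinates of $K_q$. We use it to make new contributions nearly perpendicular to the vector accumulated so far.

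Put

$$\Lambda=n^{30},\qquad L=\ln\Lambda,\qquad\lambda=\sqrt{L/n},\qquad H=n^{3/4}L^{1/4}.$$

For $z\in\mathbb R^2$, let $\Sigma(z)$ be the symmetric matrix with eigenvalue $\rho=\max\{\lambda,1/(1+|z|)\}$ along $z$ and eigenvalue $1/\rho$ perpendicular to $z$. Its determinant is 1, so there is a unique *shape* $(b(z),g(z))$ with $b>0$ and

$$\theta^{\mathsf T}\Sigma(z)\theta=(\theta_1+g\theta_2)^2/b+b\theta_2^2.\tag{4}$$

Explicitly, $b=1/\Sigma_{11}$ and $g=\Sigma_{12}/\Sigma_{11}$. Hence $\lambda\le b\le1/\lambda$ and $|g|\le n$. The eigenvalues are 1-Lipschitz in $|z|$ and differ by at most $2|z|$, so $\Sigma$ is $C$-Lipschitz. The shape is therefore $Cn^2$-Lipschitz.

An age $a\ge1$ belongs to *block* $k$ if $\Lambda^k\le a<\Lambda^{k+1}$. Let $R$ be the least integer with $\Lambda^R\ge M^2$, so that $RL\le3n$. Let $\Delta_k(p)$ be the sum of $\xi_qK_q(p)$ over the sources whose age at $p$ is in block $k$. Put

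$$Z_k(p)=\sum_{l\in\{k+3,k+6,\dots\},\ l<R}\Delta_l(p).$$

**Drift policy.** In block $k$, source $q$ follows $w_a=w_{a-1}+b$ and $e_a=e_{a-1}+g$. Here $(b,g)$ is the shape of $Z_k(q)$ if $2\le k<R$, and is $(1,0)$ otherwise.

Each $Z_k(q)$ depends only on rounds before that of $q$, as required. The policy is odd because $\Sigma(-z)=\Sigma(z)$.

At ages $a\ge\Lambda^2$, we always have $a/n\le w_a\le2na$. Differentiating $G_q$ gives three crude bounds:

- $K_q$ vanishes unless $|x-y|\le5na$;
- $|K_q|\le Cn^2/a$;
- a unit step in space, or in time within a block, changes $K_q$ by at most $Cn^4/a^2$.

Fix a point $p=(x,s)$.

**Lemma 4** *With probability at least $1-M^{-200}$, we have $|\Delta_l(q)-\Delta_l(p)|\le n^{-8}$ for all $2\le l<R$ and all sources $q$ within $\ell_1$-distance $n^2\Lambda^{l-1}$ of $p$.*

*Proof* Put $d=n^2\Lambda^{l-1}$. We bound the proxy of the difference. Sources whose ages at both points are in block $l$ contribute at most

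$$\sum_{a\ge\Lambda^l}Cna\,(dn^4/a^2)^2\le C'n^9d^2/\Lambda^{2l}.$$

The other contributing sources come from at most $2d$ rounds, each of which adds at most $Cn^5/\Lambda^l$. The total is $O(n^{11}/\Lambda)=O(n^{-19})$. By (2), each inequality fails with probability at most $2e^{-cn^3}$. There are $M^{O(1)}$ inequalities. □

**Lemma 5** *On the event of Lemma 4, for $2\le k<R$, the sources whose age at $p$ is in block $k$ satisfy*

$$\sum_qK_q(p)K_q(p)^{\mathsf T}\preceq C_1L\,\Sigma(Z_k(p)).\tag{5}$$

*Proof* A contributing source $q=(y,s-a)$ is within distance $6n\Lambda^{k+1}$ of $p$, so Lemma 4 applies to it for every $l\ge k+2$. Compare its path with the *reference path* $(\bar e_a,\bar w_a)$ that starts at the same site but takes its shapes from the vectors $Z_\cdot(p)$.

In blocks $k-1$ and $k$, the two sets of shapes differ by $O(n^{-5})$. All earlier blocks together last at most $a/\Lambda$ rounds. Therefore

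$$|e_a-\bar e_a|+|w_a-\bar w_a|\le Can^{-5}\le Cn^{-4}\bar w_a.$$

Neither $\bar e_a-y$ nor $\bar w_a$ depends on $y$. An endpoint moves by at most $2n\le\bar w_a$ per round. Hence at most $C\bar w_a$ sources of age $a$ contribute at $p$.

For one such source, let $(b,g)$ be its shape in block $k$ and put $\zeta=(x-e_a)/w_a$. Taylor's formula gives

$$K_q(p)=\frac{\Gamma'(\zeta)}{w_a}\,(1,\ g+\zeta b)+O(n^2/w_a^2).$$

Let $(\bar b,\bar g)$ be the shape of $Z_k(p)$. Since $\Gamma'$ vanishes outside $[0,1]$,

$$\langle\theta,K_q(p)\rangle^2\le\frac C{\bar w_a^2}\big[(\theta_1+\bar g\theta_2)^2+\bar b^2\theta_2^2+n^{-10}|\theta|^2\big]\le\frac{C'\bar b}{\bar w_a^2}\,\theta^{\mathsf T}\Sigma(Z_k(p))\theta.$$

The last step uses (4) and $\bar b\,\theta^{\mathsf T}\Sigma\theta\ge\lambda^2|\theta|^2$. It remains to sum over the sources. Over the ages of the block,

$$\sum_a\bar b/\bar w_a\le\sum_a\ln(\bar w_a/\bar w_{a-1})\le\ln(4n^2\Lambda)\le2L.\qquad\square$$

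*Proof of Theorem 4* Ages below $\Lambda^2$ contribute proxy $O(L)$ to each coordinate of $(h_s(x),f_s(x))$, by Lemma 1 with speed 1. Ages at least $\Lambda^R$ contribute at most $M\sum_{a\ge M^2}Cn^4/a^2\le1$. By (2), these two parts total $O(\sqrt{nL})=O(H)$, except with probability $M^{-200}$.

For $2\le k<R$, the vector $Z_k=Z_k(p)$ is known before the first round that contributes to $\Delta_k(p)$. Define $\widetilde\Delta_k$ by stopping that sum just before a round would violate (5). This rule is predictable. Conditionally on the rounds before the block, therefore,

$$\mathbb E\,e^{\langle\theta,\widetilde\Delta_k\rangle}\le\exp\big(C_1L\,\theta^{\mathsf T}\Sigma(Z_k)\theta/2\big).\tag{6}$$

On the event of Lemma 4, $\widetilde\Delta_k=\Delta_k(p)$ for all these $k$.

Fix a residue class of $k$ modulo 3. Take its blocks in decreasing order of $k$, which is chronological order. The function $\Psi(z)=\sqrt{H^2+|z|^2}$ has Hessian of norm at most $1/H$. On the event of Lemma 4, Taylor's formula and telescoping give

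$$\Big|\sum_k\Delta_k(p)\Big|\le H+\sum_k\langle\nabla\Psi(Z_k),\widetilde\Delta_k\rangle+\frac1{2H}\sum_k|\widetilde\Delta_k|^2.\tag{7}$$

The gradient is radial, so

$$\nabla\Psi(z)^{\mathsf T}\Sigma(z)\nabla\Psi(z)=\frac{\rho|z|^2}{H^2+|z|^2}\le\max(\lambda,1/H)=\lambda.$$

By (6), the first sum on the right of (7) is subgaussian with variance parameter $C_1RL\lambda=O(n\lambda)$. It is thus $O(n\sqrt\lambda)=O(H)$, except with probability $M^{-200}$.

Since $\|\Sigma\|\le1/\lambda$, (6) also bounds the conditional expectation of $\exp(c\lambda|\widetilde\Delta_k|^2/L)$ by 2. Iterating and applying Markov's inequality gives

$$\sum_k|\widetilde\Delta_k|^2=O(nL/\lambda)=O(H^2),$$

except with probability $M^{-200}$. Hence (7) is $O(H)$. Add the three residue classes, take a union bound over $x\in\{0,\dots,M\}$, and apply (3). □

## 5 HOBRE for streaming data

We now prove the upper bounds of Theorems 1 and 2, using the cone policy and the drift policy respectively. From here on, constants may depend on $\mathcal P$ and the SA metric.

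### 5.1 Holding back and redistributing

Give each SA value a number of buckets equal to $m$ times its probability. Place each tuple in a uniformly random bucket of its value. On the random stream, bucket labels are then independent and uniform on $[m]$.

A set is *$\varepsilon$-balanced* if its bucket distribution is within total variation distance $\varepsilon$ of uniform. If an EC and a window are both $t/2$-balanced, their SA distributions are within EMD $t$.

Let $M=\lceil t^{-4}\rceil$. Let $H\ge\sqrt n$ and $V$ be the policy's high-probability bounds on backlog and flux, with $V=H$ for the drift policy. Cut time into *slots* of $\omega/3$ tuples. Cut $[0,1]$ into $J$ equal *strips*, each consisting of $M$ equal sites. Choose the power of two $J$ so that

$$\mu=\frac{\omega}{3mMJ}\in[C_0H^2,\,2C_0H^2],$$

where $C_0$ is a large constant. Table 1 lists the derived quantities. Since $\mu$ is polylogarithmic in $1/t$ and $\omega^{-1/9}\le t\le t_0$, we have $J\ge\sqrt\omega$.

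**Table 1** Streaming notation

| Notation | Meaning |
|---|---|
| $\mu$ | Expected arrivals per bucket, site and slot |
| $\nu=m\mu M$ | Expected arrivals per strip and slot |
| $\delta=3m\mu/\omega$ | Width of a site |
| $\sigma=\sqrt{2m\mu}$ | Scale of the noise |
| $d^*=\sigma V+2$ | Permitted difference of prefix counts |
| $\kappa=\lceil8d^*/t\rceil$ | Share of bucket 1 in a closing EC |

Fix a strip. A site is *normal* in slot $s$ if it receives between $0.9m\mu$ and $1.1m\mu$ tuples. Let $N_s^j(i)$ count its arrivals in bucket $j$. Set

$$\xi_s^j(i)=\big(N_s^j(i)-N_s^1(i)\big)/\sigma$$

at normal sites, and $\xi_s^j(i)=0$ elsewhere. Given all QI values, and for fixed $j$, these variables are independent and symmetric. They satisfy (1) by Hoeffding's lemma [9]. Different strips are conditionally independent.

Run the policy separately for each $j\ge2$, and put $h_s^1=0$. Let $\hat h_s^j$ be the integer vector whose prefix sums are those of $\sigma h_s^j$ rounded toward zero.

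The strip is *regular* in slot $s$ if all its sites are normal, all $N_s^j(i)\ge\mu/2$, and all $\|h_s^j\|_\infty\le H$. In that case, we hold back

$$\lfloor\mu/4\rfloor+\hat h_s^j(i)$$

of the new tuples of bucket $j$ at site $i$. This is possible because $\sigma H+2\le\lfloor\mu/4\rfloor$ for large $C_0$. An irregular strip holds back nothing.

The strip's *lot* in slot $s$ consists of the tuples held back in slot $s-1$ and the new tuples not held back. The lot is *good* if the strip is regular in slot $s$, it is regular in slot $s-1$ when $s>1$, and all $\|v_s^j\|_\infty\le V$. Otherwise it is *bad*.

In a good lot, sort each bucket by QI value, and let $T$ be the size of bucket 1. For each rank $r\le T-\kappa$, the $r$th tuples of the $m$ buckets form a *rank EC*. The remaining tuples form one *closing EC*.

**Lemma 6** *All ECs of a good lot are $t/4$-balanced, and the closing EC has at most $2m\kappa$ tuples. With the cone policy, the expected total loss of the tuples in a lot, counted when it is good, is $O(\delta\nu)$. With the drift policy, every rank EC has loss at most $3\delta$.*

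*Proof* In a good lot, each site has at least $\mu/4$ tuples of bucket 1. Thus $\kappa<\mu M/4\le T\le1.1\nu$. Over the first $i$ sites, the count of bucket $j$ minus that of bucket 1 is within 2 of $\sigma v_s^j(i)$. Let $d(i)\le d^*$ be the largest absolute value of these differences over $j$.

Rank ECs are exactly balanced. The closing EC has between $\kappa-d^*$ and $\kappa+d^*$ tuples from each bucket, so its distance from uniform is at most $d^*/(\kappa-d^*)\le t/4$. It lies in the last $8\kappa/\mu+1$ sites. Its tuples lose $O(\kappa^2\delta)=O(\delta\nu)$ in total, since $\kappa^2\le M$ for small $t$.

At most $2d(i)$ rank ECs straddle the boundary after site $i$. The tuples of rank ECs therefore lose at most $m\delta\big(T+2\sum_id(i)\big)$ in total. By Theorem 3, the expectation is $O(\delta(\nu+M\sigma\sqrt n))=O(\delta\nu)$.

For the drift policy, $d^*\le\mu/4$. Every member of a rank EC then lies in the site of its bucket-1 member or in an adjacent site. □

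### 5.2 Repairing bad lots

Place a complete binary tree over the $J$ lots of a slot, in QI order. A node is *unsafe* if bad lots contain more than a fraction $t/4$ of its tuples. For each maximal node that has an unsafe child, merge all its tuples into one EC. This covers every nonempty bad lot.

The slot *succeeds* if the root is not merged. In that case every merged node is safe, by maximality. Its tuples consist of $t/4$-balanced ECs and at most a fraction $t/4$ of others. Hence all ECs of a successful slot are $t/2$-balanced.

**Lemma 7** *A slot fails with probability $O(\omega^{-2})$. In expectation, its merged ECs contain $O(\omega M^{-19})$ tuples, whose total loss is $O(1)$.*

*Proof* Consider a node with $g\le J/2$ leaves. For each of its strips, put $Y=(1+A/\nu)\mathbf 1\{\text{the lot is bad}\}$, where $A$ counts the strip's arrivals in slots $s-1$ and $s$. A good lot has at least $\nu/(4m)$ tuples. If the node is unsafe, it follows that $\sum Y\ge ctg$.

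Condition on all QI values. The lots are independent. A lot whose sites are normal in both slots is bad with probability at most $M^{-90}$, by the policy's guarantee and Chernoff's bound. We may therefore dominate the event that a lot is bad by the event that one of its sites is abnormal or an independent coin of bias $M^{-90}$ shows heads.

The dominating variables depend on QI values only through two slots and an interval of length at most $1/2$. A binomial law with success probability at most $1/2$ is pointwise at most twice the Poisson law of the same mean [7]. At a cost of a factor 4, we may thus take all these site counts to be independent Poisson variables.

The variables $Y$ are now independent, and their first eight moments are $O(M^{-40})$ by Cauchy–Schwarz. The eighth central moment of their sum is $O(g^4M^{-40})$. So the node is unsafe with probability

$$O(t^{-8}g^{-4}M^{-40})=O(g^{-4}M^{-38}).$$

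It follows that any node with $g\le J$ leaves is merged with probability $O(g^{-4}M^{-38})$. For the root, this is $O(\omega^{-2})$. By Cauchy–Schwarz, such a node contributes $O(\nu g^{-1}M^{-19})$ merged tuples in expectation, each with loss at most $g/J$. Summing over the $J/g$ nodes of each size gives the remaining claims. □

### 5.3 Admissibility on every stream

HOBRE runs in *phases*. Each phase restarts the construction above and numbers its slots from 1. Let $W_s$ be the window formed by slots $s-2,s-1,s$. Let $U_s$ consist of slot $s$ and the tuples held back in slot $s-1$.

**Algorithm** HOBRE (one phase). At the end of each slot $s\ge3$:

1. Test whether $s<\omega$, all slots before $s$ have succeeded, and both $W_s$ and $U_s$ are $t/2$-balanced.
2. If the test passes, publish all unpublished ECs of slots before $s$, and continue.
3. If it fails and $s=3$, publish $W_3$ as one EC and end the phase.
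4. If it fails and $s>3$, publish $U_{s-1}$ as one EC. Two slots later, publish $W_{s+2}$ as one EC and end the phase.

*Proof of Theorems 1(1) and 2(1)* The ECs published in step 2 lie in $W_s$ and are within EMD $t$ of it. After that step, exactly $U_s$ is unpublished. In step 4, the preceding test certified $U_{s-1}$ against $W_{s-1}$. An entire window is at distance 0 from itself. Finally, every tuple of slot $s$ is published by the end of slot $s+2$. The scheme is therefore online and admissible on every stream.

For the random stream, we analyze the construction as if it ran for $\omega$ slots without interruption. In a strip, consider the number of held-back tuples of bucket $j$ minus that of bucket 1. This difference is at most $\nu$ in absolute value. Given the QI values, its mean is at most $\nu M^{-90}$ in absolute value. Indeed, it is 0 if a site is abnormal. Otherwise it agrees, except with probability $M^{-90}$, with

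$$\mathbf 1\{\|h_s^j\|_\infty\le H\}\sum_i\hat h_s^j(i),$$

which is symmetric because the policy is odd.

Apply Hoeffding's inequality to these differences across strips, and also to the arrivals. It shows that $U_s$ and $W_s$ are $t/2$-balanced except with probability $Ce^{-ct^2J}=O(\omega^{-2})$. Together with Lemma 7, this shows that a phase reaches slot $\omega$ with probability at least $1/2$. Its expected length is thus at least $\omega^2/6$ tuples.

Phases are independent and identically distributed, and have bounded length. Long-run averages are therefore ratios of expectations per phase. Steps 3 and 4 publish at most $2\omega$ tuples per phase.

With the cone policy, Lemmas 6 and 7 bound the expected loss per slot by $O(J\delta\nu+1)=O(\mu)$. Hence

$$AIL=O\Big(\frac{\omega\mu+\omega}{\omega^2}\Big)=O\big(\ln(1/t)/\omega\big).$$

With the drift policy, the fraction of tuples outside rank ECs is $O(\kappa/\nu+M^{-19}+1/\omega)$, which is at most $t$. Hence $TIL\le3\delta=O(n^{3/2}\sqrt{\ln n}/\omega)$. □

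## 6 Lower bounds

Fix an SA value, of probability $\pi\in(0,1)$. Give a tuple the *mark* $\eta=1-\pi$ if it has this value, and $\eta=-\pi$ otherwise.

We use two published results about uniform points in the unit square. The optimal matching of two independent samples of size $N$ has expected total length $\Omega(\sqrt{N\ln N})$ [1]. If $N$ points receive independent fair signs, and each minus may be matched only to a plus above it and to its right, then a maximum matching leaves $\Omega(\sqrt N\ln^{3/4}N)$ points unmatched in expectation [14].

An *up-set* of a square is a subset closed under moving up or right within the square.

**Lemma 8** *Take a unit-rate Poisson process with independent marks $\eta$ in a square of large side $D$. Then*

$$\mathbb E\sup_\varphi\sum_z\eta_z\varphi(z)\ge cD^2\sqrt{\ln D},\qquad\mathbb E\sup_U\Big|\sum_{z\in U}\eta_z\Big|\ge cD\ln^{3/4}D.$$

*Here $\varphi$ ranges over the 1-Lipschitz functions with $|\varphi|\le D$, and $U$ over the up-sets.*

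*Proof* Condition on the number of points, and first use fair signs in place of the marks. The first inequality follows from [1] by Kantorovich duality and symmetrization, with $\varphi$ normalized to vanish at the center. For the second, Hall's theorem bounds the number of unmatched points by three times the supremum, so [14] applies. By symmetrization and Jensen's inequality, replacing signs by marks retains at least a fraction $\mathbb E|\eta|/2$ of either expectation. □

For the analysis, attach to the tuples the arrival times of an independent unit-rate Poisson process. A tuple is *typical* if every window containing it lasts at most $2\omega$ and has average mark in $[-t,t]$. A tuple is atypical with probability at most $C\omega e^{-ct^2\omega}\le\omega^{-10}$.

On a fixed finite metric space, EMD bounds the difference of each probability up to a constant. So an EC $G$ containing a typical tuple lasts at most $2\omega$ and satisfies

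$$\Big|\sum_{z\in G}\eta_z\Big|\le Ct|G|.\tag{8}$$

For a parameter $\tau$, map each tuple to $(\tau\cdot\mathrm{QI},\ \mathrm{time}/\tau)$. The result is a unit-rate Poisson process on $[0,\tau]\times[0,\infty)$.

*Proof of Theorem 1(2)* Let $D=1/t$ and $\tau=C_2\omega/\sqrt{\ln D}$, for a large constant $C_2$. Then $\tau\ge10D$. Lay a uniformly shifted grid of side $D$ over the region of arrival times at most $N$. On each complete square, choose a maximizing function from Lemma 8. Put $\varphi=0$ elsewhere. For large $N$,

$$\mathbb E\sum_z\eta_z\varphi(z)\ge cN\sqrt{\ln D}.$$

For any two points,

$$|\varphi(z)-\varphi(z')|\le|z-z'|+2D\cdot\mathbf 1\{\text{the grid separates them}\}.$$

Averaged over the shift, the right side is at most $5|z-z'|$. In each EC, subtract the value of $\varphi$ at one member. By (8), an EC containing a typical tuple contributes on average at most

$$C|G|\big(tD+\omega/\tau+\tau\,IL(G)\big).$$

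The other ECs contribute at most $D$ per tuple. Except with exponentially small probability, all ECs involved lie among the first $2N$ tuples. Letting $N\to\infty$ gives

$$c\sqrt{\ln D}\le C(1+\omega/\tau+\tau\,AIL).$$

For large $C_2$ and small $t_0$, the first two terms on the right total at most half of the left side. Thus $AIL\ge c'\ln D/\omega$. □

*Proof of Theorem 1(3)* The windows are now disjoint. In each one, cut the QI axis by a uniformly shifted grid of spacing $D/\omega$, where $D=c_2/t^2$ for a small constant $c_2$. On each complete interval, let $\varphi$ be $D$ times the sign of its sum of marks. Put $\varphi=0$ elsewhere.

Such a sum of marks has expected absolute value at least $c\sqrt D$. So $\sum\eta\varphi$ has expectation at least $c'\sqrt D$ per tuple. The grid cuts an EC $G$ with probability at most $\omega\,IL(G)/D$. The preceding argument now gives

$$c'\sqrt D\le C(tD+\omega\,AIL)+1.$$

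For small $c_2$, and then small $t_0$, this yields $AIL\ge c''/(t\omega)$. □

*Proof of Theorem 2(2)* Let $\gamma>TIL$, $D=t^{-1/8}$ and $r=\sqrt{2\omega\gamma}$. We show that $r\ge c\ln^{3/4}D$. Increasing $\gamma$ if necessary, we may assume $r\ge\sqrt{\ln D}$. We may also assume $r\le\ln D$. Take $\tau=2\omega/r$, so that $\tau\gamma=r$ and $\tau\ge10D$.

Call a tuple *exceptional* if it is atypical or loses more than $\gamma$. The EC of any other tuple has $\ell_\infty$-diameter at most $r$. By averaging over a tiling, some fixed square of side $D$ contains an exceptional tuple with probability at most $CtD^2=CD^{-6}$.

Divide this square into cells of side between $r$ and $2r$. Except with probability $D^{-6}$, each cell contains at most $Cr^2$ points. Suppose that neither failure occurs, and let $U$ be an up-set.

By (8), the ECs contained in $U$ contribute $O(tD^2)$ to its sum of marks. Every other point of $U$ is within $\ell_\infty$-distance $r$ of the boundary of $U$. That boundary meets $O(D/r)$ cells, so there are $O(rD)$ such points. The two failure events add $O(D^2\cdot D^{-3})$ to the expected supremum, by Cauchy–Schwarz. Lemma 8 now gives $cD\ln^{3/4}D\le CrD$. □

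## 7 Discussion

The balancing theorems also apply outside anonymization. Suppose that each $\xi_s$ sums to zero. Subtracting its mean from $h_s$ gives a *centered* backlog, whose flux is $v_s(i)-(i/M)v_s(M)$. All bounds in Theorems 3 and 4 at most double.

In Kanoria's fully dynamic model [10], a pool holds $k$ supply points in $[0,1]$. In each period, a uniform demand point must be matched at once to a point of the pool, which is replaced by a new uniform point. All arrivals are independent.

**Corollary 1** *In this model, an online policy attains long-run expected distance $O(\log k/k)$ per match.*

*Proof* Use $M=\lfloor k/(C_4\ln k)\rfloor$ sites and rounds of $\mu M$ periods, where $\mu=\lceil C_3\ln k\rceil$ and $C_4\gg C_3\gg1$. Let $\sigma=\sqrt{6\mu}$. If no site receives more than $3\mu$ points in round $s$, let $\sigma\xi_s$ be the supply counts minus the demand counts. Otherwise put $\xi_s=0$. Given the unordered pair of locations in each period, their roles are decided by fair coins, so (1) holds.

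Give each supply point a nominal site, initially its own. After round $s$, reassign nominal sites monotonically so that the stocks equal $k/M$ plus $\sigma$ times the centered backlog of Theorem 3, with prefix sums rounded. If the backlog bound fails, use a flat profile instead. Every stock is then at least $3\mu$. Serve each demand from its own site's stock if possible, and arbitrarily otherwise.

Call round $s$ ordinary if the arrival bound holds in it and the backlog bound holds in rounds $s-1$ and $s$. In an ordinary round after the first, all demands are served locally. The number of points reassigned across a boundary is within 2 of $\sigma$ times the absolute centered flux. The expected total movement in such a round is therefore $O(\sigma\sqrt n)=O(\ln k)$. Other rounds have probability $O(M^{-100})$ and cost $O(k)$.

A local match costs at most the total movement of its supply point plus $O(1/M)$. A round has $\Theta(k)$ periods, and the claim follows. □

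This matches the lower bound in [10].

In graphical allocation on a cycle with $M$ vertices [3], each ball arrives at an independent uniform edge and must be placed at once at one of its ends. We know of no earlier bound on the load gap with an exponent of $\log M$ below 2.

**Corollary 2** *With probability $1-o(1)$, an online rule keeps all loads within $O(\log^{3/2}M\sqrt{\log\log M})$ of each other throughout the first $M^{50}$ arrivals.*

*Proof* Let $H$ be the bound of Theorem 4. Use rounds of $\mu M$ balls, where $\mu=\lceil C_3H^2\rceil$ for a large constant $C_3$. Let $N_s(i)$ count the arrivals at edge $\{i,i+1\}$. Put $X_s=N_s-\mu$ if all its entries lie in $[-\mu/2,\mu/2]$, and $X_s=0$ otherwise.

The vector $X_s$ has mean zero, by exchangeability. It also satisfies $\mathbb Ee^{\langle\theta,X_s\rangle}\le2e^{\mu|\theta|^2}$: use the multinomial moment generating function for coordinates with $|\theta_i|\le1$, and the truncation for the others. Hence $\xi_s=X_s/\sigma$ satisfies (1), with $\sigma=C\sqrt\mu$.

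Let $\hat h_s$ be $\sigma$ times the centered backlog, with prefix sums rounded. Let $\hat v_s$ be the vector of prefix sums of $X_s+\hat h_{s-1}-\hat h_s$, and put $\hat v_0=0$. With probability $1-o(1)$, in all rounds concerned there is no truncation, and $|\hat h_s|,|\hat v_s|\le\lfloor\mu/4\rfloor$.

In round $s+1$, edge $\{i,i+1\}$ sends its first $\lfloor\mu/4\rfloor+\hat v_s(i)$ balls to vertex $i+1$ and the rest to vertex $i$. By telescoping, the load of $i$ after this round is $s\mu+N_{s+1}(i)+\hat h_s(i)$. Loads thus differ by $O(\mu)$, also within rounds. □

The anonymization results have limitations. The loss bounds assume one QI that is independent of the SA, a fixed SA distribution, and $t\ge\omega^{-1/9}$. Only admissibility is proved for arbitrary streams. Theorem 2 falls short of a tight bound by the factor $\sqrt{\log\log(1/t)}$, which comes from updating shapes only once per block. Finally, the privacy guarantee is that of Definition 1. It does not address inferences from release times or from knowledge of the algorithm.

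## 8 Conclusion and future work

For the random streams and parameter range of Sect. 3, the optimal average loss under $(\omega,t)$-closeness is $\Theta(\log(1/t)/\omega)$ when the window advances in steps that divide $\omega/3$. HOBRE attains this order online by choosing how many tuples of each bucket to hold back at each location. Separate anonymization of disjoint windows has exponentially worse dependence on $1/t$.

It remains open whether the factor $\sqrt{\log\log(1/t)}$ in the tail loss is a true cost of working online. The optimal loss with several QIs, or with an SA distribution that depends on the QI, also remains to be determined.

## References

1. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)
2. Armegioiu, V., Goldman, M., Grotto, F., Trevisan, D.: Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717 (2026)
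3. Bansal, N., Feldheim, O.N.: The power of two choices in graphical allocation. In: Proceedings of STOC (2022)
4. Cao, J., Carminati, B., Ferrari, E., Tan, K.-L.: CASTLE: a delay-constrained scheme for $k_s$-anonymizing data streams. In: Proceedings of ICDE (2008)
5. Cao, J., Karras, P., Kalnis, P., Tan, K.-L.: SABRE: a Sensitive Attribute Bucketization and REdistribution framework for $t$-closeness. VLDB J. **20**, 59–81 (2011)
6. Cheng, X., Otto, F., Palmieri, M., Wachtel, A.: A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026)
7. Dümbgen, L., Wellner, J.A.: The density ratio of Poisson binomial versus Poisson distributions. Stat. Probab. Lett. **165** (2020)
8. Dwivedi, R., Feldheim, O.N., Gurel-Gurevich, O., Ramdas, A.: The power of online thinning in reducing discrepancy. Probab. Theory Relat. Fields **174**, 103–131 (2019)
9. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
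10. Kanoria, Y.: Dynamic spatial matching. arXiv:2105.07329 (2021)
11. Leighton, T., Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
12. Li, N., Li, T., Venkatasubramanian, S.: $t$-closeness: privacy beyond $k$-anonymity and $\ell$-diversity. In: Proceedings of ICDE (2007)
13. Liang, H., Yuan, H.: On the complexity of $t$-closeness anonymization and related problems. arXiv:1301.1751 (2013)
14. Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. Combinatorica **6**, 179–200 (1986)
15. Shor, P.W.: How to pack better than Best Fit: tight bounds for average-case on-line bin packing. In: Proceedings of FOCS (1991)
16. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes, 2nd edn. Springer (2021)
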